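# THE CYCLIC EQUIDISTRIBUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Z$ be a set of positions, called *zeros*, in an $m$ by $n$ matrix, $m\le n$, and let $d$ be the greatest common divisor of $m$ and $n$. The other positions are *free*. An *assignment* is a set of free positions, no two in one row or column; it is *complete* if it has $m$ terms. We ask for *a cyclic order of the columns in which every $m$ consecutive columns contain a complete assignment*.

The sum of $n$ such assignments, read as matrices of zeros and ones, is an *equidistribution*: a nonnegative matrix with equal positive row sums and equal column sums. By Motzkin's theorem [1, Theorem 1], an equidistribution vanishing on $Z$ exists exactly when $Z$ contains no *over-half-size grid*, meaning the intersection of $\mu$ rows and $\nu$ columns with $\mu/m+\nu/n>1$. His Theorem 2 describes the full zero sets of equidistributions. For unequal line sums see [2, 3].

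That Motzkin's hypothesis should yield the cyclic order as well is the transversal case of a conjecture of Kajitani, Ueno, and Miyano on matroids [4]. The closest earlier result is that of van den Heuvel and Thomassé [5], who proved the conjecture for $d=1$. For other classes of matroids see [6, 7, 8].

We show that under Motzkin's hypothesis the required order exists whenever $m\le 3d$ or $n=m+d$. For arbitrary $m$ and $n$ it exists up to $d-1$ exceptional sets of consecutive columns, each lacking at most one term. Whenever $d$ divides $m$ and $m\ge 4d$, there are $n$ and $Z$ for which $d-1$ exceptions are unavoidable. In particular the conjecture of [4] is false, already for an 8 by 42 matrix.

The sections that follow are:

Normalization
The cyclic criterion
Arrangements without exceptions
Unavoidable exceptions
Related problems

The bare upper bound $d-1$ can also be drawn from [5], as explained in Sec. 6. The results of Secs. 4 and 5, apart from the elementary case $d=m$, are new to the best of my knowledge. Some standard terms are collected at the end.

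**2. Normalization.** Put $K=m/d$ and $N=n/d$. Equidistributions will have row sums $N$ and column sums $K$. An *arrangement* is a numbering of the columns modulo $n$. Its *window* $W_k$ consists of the columns $k+1,\dots,k+m$. A window is *good* if it contains a complete assignment, and *bad* otherwise. A column with just one free position is *private* to the row of that position.

(*a*) Let $p$ be a vertex of the polyhedron of equidistributions vanishing on $Z$. Join row $i$ to column $j$ when $p_{ij}>0$. The graph is a forest, since along a circuit a small number could be alternately added and subtracted. In constructing arrangements we may enlarge $Z$ to the set of all zeros of $p$.

Root each tree of the forest at a row. A *branch* consists of a row or column other than the root, all its descendants, and the edge to its parent, called the *stem*. Its *weight* $w$ is the entry of $p$ on the stem. If the branch has $t$ rows and $c$ columns, then

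$$w=cK-tN\ \text{ for a column branch},\qquad w=tN-cK\ \text{ for a row branch}.\tag{1}$$

Thus $p$ is integral, and it is the only equidistribution carried by its forest. A private column has weight $K$, and every other branch has $1\le w\le K-1$. A whole tree has $\delta K$ rows and $\delta N$ columns for some integer $\delta$.

For $m=n$, the matrix $p$ is a permutation matrix and every window is good. In the constructions we therefore suppose $K<N$.

(*b*) Let time run on the circle $\mathbb R/N\mathbb Z$. A *schedule* gives each column $j$ a *start* $s_j$, and each free position a finite union $S_{ij}$ of half-open arcs, subject to two conditions:

- for each row $i$, the sets $S_{ij}$ partition the circle;
- for each column $j$, they partition the arc $[s_j,s_j+K)$, during which $j$ is *active*.

At any time $\tau$, the positions with $\tau\in S_{ij}$ form a complete assignment of the active columns.

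Suppose the starts are distinct, and arrange the columns in the order of their starts. The columns active at time $s_j$ then form the window ending with $j$, so that *all windows are good*. The schedules of different trees can be rotated independently. It is therefore enough to obtain distinct starts in each tree.

(*c*) The *phase* of a time is its residue modulo 1. *If a schedule of a tree with $\delta N$ columns has starts of at least $\delta$ phases, then its starts are distinct.* Indeed, the number of active columns is constant, so the starts, counted with multiplicity, are invariant under addition of $K$. Since $K$ and $N$ are coprime, each phase that occurs does so at all of its $N$ points.

A schedule of a branch is defined by the same conditions, imposed on the rows and columns of the branch. If its stem receives the set $S$, the number of its active columns is $t\pm1_S$, with the upper sign for a column branch. Hence *every boundary point of $S$ has the phase of some start in the branch*.

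**3. The cyclic criterion.** First observe that each column lies in exactly $K$ of the $N$ windows $W_0,W_d,W_{2d},\dots$. If these are good, their assignments add up to an equidistribution vanishing on $Z$, and so $Z$ contains no over-half-size grid. The first two theorems below thus strengthen the conclusions of the two theorems of [1].

THEOREM 1. *The set $Z$ contains no over-half-size grid if and only if there is an arrangement in which all windows other than $W_1,\dots,W_{d-1}$ are good, while each of these $d-1$ contains an assignment of $m-1$ terms. If $m\le3d$ or $n=m+d$, the condition is also equivalent to the existence of an arrangement with all windows good.*

THEOREM 2. *Suppose some position is free. Then $Z$ is the full zero set of an equidistribution if and only if each free position belongs, for some arrangement as in Theorem 1, to a complete assignment in one of $W_0,W_d,W_{2d},\dots$.*

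THEOREM 3. *Let $n$ leave the remainder $\rho$ on division by $m$, and suppose*

$$0<\rho<m/3,\qquad n\ge(m-1)(m-\rho).$$

*Then there is a set $Z$ without over-half-size grids for which every arrangement has at least $d-1$ bad windows.*

THEOREM 4. *It is NP-complete to decide whether some arrangement has all windows good, even when $Z$ contains no over-half-size grid.*

COROLLARY. *Fix $m$ and a divisor $d$ of $m$. Over all $n\ge m$ with $\gcd(m,n)=d$ and all $Z$ without over-half-size grids, the greatest unavoidable number of bad windows is $0$ if $m\le3d$, and $d-1$ if $m\ge4d$.*

For the corollary, combine Theorem 1 with the case $\rho=d$ of Theorem 3.

We now prove the first assertion of Theorem 1. The construction is the wrap-around rule of McNaughton [9], carried along a tree as in work on processor affinities [10], with the columns slightly shortened.

Motzkin's theorem supplies a forest as in Sec. 2(*a*). Let $0\le\varepsilon<1/n$ and $K'=K-\varepsilon$, and define new weights $w'$ by writing $K'$ for $K$ in (1). They are positive. Their sum is $K'$ at every column and $N$ at every row other than a root. At the root of a tree with $c_0$ columns their sum is $N-c_0\varepsilon$.

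We claim that, for any $s$, a branch with $c$ columns has a schedule with active arcs of length $K'$ and starts

$$s,\ s+K',\ \dots,\ s+(c-1)K',$$

in which the stem receives $[s,s+w')$ for a column branch and $[s-w',s)$ for a row branch.

For a column branch, start its first column at $s$ and let the child branches continue the progression one after another. A child with $c_1$ columns and weight $w_1'$ advances the progression by $c_1K'\equiv-w_1'\pmod N$. By induction, the children therefore receive adjacent arcs running backward from $s+K'$ to $s+w'$. For a row branch, each child advances the progression by its own weight, and the children cover $[s,s+N-w')$. This proves the claim.

Treat a root in the same way. It is left idle precisely during $[s-c_0\varepsilon,s)$. Begin the first tree at $0$ and let each further tree continue the progression. The starts are then $hK-h\varepsilon$ for $0\le h<n$. Exactly one row is idle at each time of $[-n\varepsilon,0)$, and none is idle at any other time.

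For $\varepsilon>0$ the starts are distinct, and we arrange the columns accordingly. The starts in $[-n\varepsilon,0)$ are those with $h=N,2N,\dots,(d-1)N$, and they are consecutive on the circle. At each of them, $m-1$ consecutive columns are active and assigned. At every other start a whole window is active and assigned. Renumbering gives the assertion. Q.E.D.

Note that for $\varepsilon=0$ the construction gives distinct starts in any tree with $\delta=1$.

To prove Theorem 2, let $Z$ be the full zero set of an equidistribution, and let $(i,j)$ be free. Some vertex $p$ vanishing on $Z$ has $p_{ij}>0$. Apply Theorem 1 to the zeros of $p$. The assignments in $W_0,W_d,\dots$ add up to an equidistribution carried by the forest of $p$, hence to $p$ itself. One of them therefore contains $(i,j)$. Conversely, the stated condition gives for each free position an equidistribution which is positive there and vanishes on $Z$. Their arithmetic mean has the zero set $Z$.

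**4. Arrangements without exceptions.** We prove the second assertion of Theorem 1. By Sec. 2 it suffices to schedule a tree with $\delta K$ rows so that $\delta$ phases occur. For $K=1$ all columns are private, so $\delta=1$. There remain $K=2$, $K=3$, and $N=K+1$. Write $U_x=[x,x+1)$.

Consider a family of branches with a common parent and with $t$ rows altogether. We say that it *fills* a set $S$ if, for every finite set $F$ of phases, the branches can be scheduled so that

- their stem sets partition $S$, and
- their starts show at least $\lfloor t/K\rfloor$ phases outside $F$.

This property is invariant under rotation of $S$.

New phases contributed by different branches add up, since $F$ can be enlarged after each branch is scheduled. One more phase is supplied by any *parameter*, by which we mean a boundary point of a stem set that may be chosen freely in an open interval. We choose it with a new phase, put that phase into $F$, and apply Sec. 2(*c*). Thus, when branches with $t_1,t_2,\dots$ rows fill disjoint sets, the family fills the union provided that the number of parameters is

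$$\Big\lfloor\sum t_i/K\Big\rfloor-\sum\lfloor t_i/K\rfloor .\tag{2}$$

For $K=2,3$, divide the child branches of each row, as far as possible, into *blocks*. A block is a private column, or a family with weights $(1,1)$ if $K=2$, or with weights $(2,1)$, $(2,2,2)$, or $(1,1,1)$ if $K=3$. By (1), the number of rows in a block is divisible by $K$. The children left over form the *remainder*. It is empty, or a single branch, or (for $K=3$) two branches of equal weight.

In (*a*) to (*c*) we state which sets a row branch fills, and prove this by induction from the leaves. Along the way we show that every column branch and every block fills any arc whose length is its total weight. We repeatedly use the following fact: if the children of a column fill a subset $H$ of an arc $A$ of length $K$, then the column branch fills $A\setminus H$.

(*a*) Let $K=2$. Apart from private columns, all branches have weight 1 and an odd number of rows. We claim that *a row branch fills $U_0$.*

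Granting this for the lower row branches, a nonprivate child fills $[0,2)\setminus U_\theta$ for $0\le\theta\le1$, and in particular it fills any unit arc. Two such children fill $[0,2)$ by taking $[0,2)\setminus U_\theta$ and $U_\theta$, with the parameter $0<\theta<1$. A row other than the root has empty remainder. Its blocks, laid end to end, fill $[1,N)$, which proves the claim.

(*b*) Let $K=3$ and $N\equiv1\pmod3$. Modulo 3, a row branch has $t\equiv w$ and a column branch has $t\equiv-w$. We claim that *a row branch of weight 1 fills $U_0$, and one of weight 2 fills $U_{2-\sigma}\cup U_3$ for every $0\le\sigma<1$.*

Grant this for the lower row branches. A column branch of weight 2 has one child, of weight 1, and so it fills $[0,3)\setminus U_\theta$ for $0\le\theta\le2$. A column branch of weight 1 has one child of weight 2 or two of weight 1. In either case it fills

$$[0,3)\setminus(U_\theta\cup U_\eta)\qquad(\theta\ge0,\ \ \eta\le2,\ \ 1\le\eta-\theta<2).$$

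Both kinds of set include single arcs. The blocks fill $[0,3)$ or $[0,6)$ as follows, with the number of parameters required by (2).

| Weights | Stem sets | Parameters |
|---|---|---|
| $2,1$ | $[0,3)\setminus U_\theta$; $\ U_\theta$ | $0<\theta<2$ |
| $2,2,2$ | $[0,3)\setminus U_\theta$; $\ U_\theta\cup U_{\theta+2}$; $\ [3,6)\setminus U_{\theta+2}$ | $1<\theta<2$ |
| $1,1,1$ | $[0,3)\setminus(U_\theta\cup U_\eta)$; $\ U_\theta$; $\ U_\eta$ | $0<\theta<\eta-1<1$ |

A row branch of weight 1 has empty remainder, and its blocks fill $[1,N)$.

For a row branch of weight 2, let the blocks fill $[4,N)$. The remainder must fill $[0,3)\setminus U_{2-\sigma}$. It consists of one branch of weight 2, which does so, or of two branches of weight 1. In the latter case these take

$$[0,3)\setminus(U_\theta\cup U_{2-\sigma})\quad\text{and}\quad U_\theta,$$

with the parameter $0<\theta<1-\sigma$. This proves the claim.

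(*c*) Let $K=3$ and $N\equiv2\pmod3$. Now a row branch has $t\equiv-w$ and a column branch has $t\equiv w$. We claim that *a row branch of weight 2 fills $[0,2)$, and one of weight 1 fills $[0,2)\setminus U_\sigma$ for every $0<\sigma\le1$.* For $\sigma=1$ the latter set is a unit arc.

Grant this for the lower row branches. Two row branches of weight 1 together fill $[0,2)$ by taking $[0,2)\setminus U_\theta$ and $U_\theta$, with the parameter $0<\theta<1$. Hence every column branch of weight 1 fills $[0,3)\setminus[\theta,\theta+2)$ for $0\le\theta\le1$.

A column branch of weight 2 fills $[0,3)\setminus U_\theta$ for $0\le\theta\le2$. It also fills

$$[-1,2)\setminus\big([0,2)\setminus U_\sigma\big)=U_{-1}\cup U_\sigma,$$

and therefore any $U_\theta\cup U_\eta$ with $1<\eta-\theta\le2$.

The block $(2,1)$ is treated as in (*b*), and the others as follows.

| Weights | Stem sets | Parameters |
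|---|---|---|
| $2,2,2$ | $[0,3)\setminus U_\theta$; $\ U_\theta\cup U_\eta$; $\ [3,6)\setminus U_\eta$ | $1<\theta<2$, $\ 3<\eta<\theta+2$ |
| $1,1,1$ | $[0,3)\setminus[\theta,\theta+2)$; $\ U_\theta$; $\ U_{\theta+1}$ | $0<\theta<1$ |

A row branch of weight 2 has empty remainder, and its blocks fill $[2,N)$.

For a row branch of weight 1 there are two possibilities. If the remainder is one branch of weight 1, it fills $U_\sigma$, and the blocks fill $[2,N)$. Otherwise it consists of two branches of weight 2. These take

$$U_\sigma\cup U_\eta\quad\text{and}\quad[2,5)\setminus U_\eta,$$

with the parameter $2<\eta<2+\sigma$, and the blocks fill $[5,N)$. This proves the claim.

It remains to treat the root in (*a*) to (*c*). There are $\delta K-1$ rows below it. Its remainder is therefore nonempty, and the row numbers of the remainder, reduced modulo $K$, add up to $K-1$. So (2) calls for no parameter. Let the branches of the remainder, and then the blocks, fill adjacent arcs beginning at $0$, and take $F=\{0\}$. We obtain $\delta-1$ phases besides the phase $0$, which occurs by Sec. 2(*c*).

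(*d*) Let $N=K+1$. Call a union of $w$ disjoint unit arcs a *comb* with $w$ *teeth*. Working down from the root, we give the stem of each row branch of weight $w$ a comb with $w$ teeth. We give the stem of each column branch of weight $u$ the complement of a comb with $N-u$ teeth. The root begins with the empty comb.

At a column, one of the $N-u$ teeth is taken as its inactive time. The other $K-u$ are shared among its children according to their weights.

At a row with a comb $C$ of $w$ teeth, we must divide the complement of $C$ among the children. An only child takes all of it. Otherwise let $u$ be the weight of the first child, and put $u'=N-w-u>0$.

Choose $\theta$ of a new phase, different also from the phases of the ends of the teeth. Each tooth meets two neighboring arcs among $U_\theta,\dots,U_{\theta+N-1}$. Under intersection, these arcs and the teeth form $N-w$ paths, each beginning and ending with a new arc. Color each path alternately with two colors, giving the new arcs the first color in exactly $u'$ paths.

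The two colors form combs $C_1$ and $C_2$, with $N-u$ and $w+u$ teeth, and

$$1_{C_1}+1_{C_2}=1+1_C .$$

Their complements therefore partition the complement of $C$. Both colorings of paths occur, so $C_1$ has a boundary point with the phase of $\theta$. Give the first child the complement of $C_1$, and continue with $C_2$ and the other children.

Each row thus contributes one phase fewer than it has children. The total is $\delta N-\delta K=\delta$. This completes the proof of Theorem 1. Q.E.D.

**5. Unavoidable exceptions.** Suppose that $N=aK+r$ with $a\ge1$ and $0<3r<K$. Fix a row, the *hub*. A *spoke* consists of another row, $a$ columns private to it, and one *link* column. The link is free exactly in that row and in the hub, and the row has no further free positions.

LEMMA. *Suppose the hub is free only in its private columns and in the links of its spokes. Then in every schedule the starts of these private columns and of all columns of the spokes have one phase. If the hub is free in one additional column $y$, then the columns of all but at most seven spokes have starts of one phase.*

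In the proof we disregard end points of arcs. Consider the row of a spoke. The gaps between the arcs of its private columns have total length $r$, and they lie in the active arc of the link. Two different gaps would be separated on both sides by arcs of length at least $K$, which is impossible. So there is a single gap, the *hole*, and the starts of the private columns have the phase of its ends.

The hub receives the rest of the link's arc. This consists of two *pieces*, of total length $K-r>2r$, on the two sides of the hole. If one piece is empty, call the spoke *plain*. The other piece then has integral length, and all starts in the spoke have the phase of its ends.

Suppose now that $y$ is absent and that a spoke $A$ is not plain. After rotating and reflecting, we may assume that its hole is $(0,r)$ and that its left piece is longer than $r$. In the hub, $(0,r)$ is enclosed by the two pieces of $A$, so it is a union of whole pieces of other spokes. Each of these has length at most $r$. Its companion piece therefore has length at least $K-2r>r$.

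Let the first of these pieces be $(0,g)$, belonging to the spoke $A'$. Its companion cannot end at $-r$, for it would overlap the left piece of $A$. The companion thus begins at $g+r$ and covers $(g+r,g+2r)$.

If $g<r$, let $(g,g')$ be the next piece, where $g'\le r$. Its companion either ends at $g-r$, inside the left piece of $A$, or begins at $g'+r$, inside the right piece of $A'$. Both are impossible. Hence $g=r$.

The hole of $A'$ is now $(r,2r)$, and its right piece is longer than $r$. By the mirror image of the same argument, this hole is occupied by a single piece, which must be the right piece of $A$. So $A$ and $A'$ together cover exactly the arc $(2r-K,K)$ of the hub. All their starts have the phase of the ends of this arc.

The circle of the hub is thus divided into *tiles* of integral length, belonging to private columns, plain spokes, and such pairs. Adjacent tiles have the same phase, and the first assertion follows.

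If $y$ is present, let $J$ be the arc of times at distance greater than $2K$ from the active arc of $y$. When a piece of $A$ meets $J$, both holes in the preceding argument avoid the active arc of $y$, so the argument still applies. Hence $J$ is covered by adjacent tiles, all of one phase. The spokes with no piece meeting $J$ have their pieces in a set of length at most $5K$. There are at most $5K/(K-r)<8$ of them. Q.E.D.

(*a*) To prove Theorem 3, put $r=\rho/d$ and $a=(n-\rho)/m$. Take a hub with $m-1$ spokes and with

$$n-(m-1)(a+1)=\frac{n-(m-1)(m-\rho)}{m}\ \ge 0$$

private columns. Put $K$ in every private column. In each link put $r$ in the row of the spoke and $K-r$ in the hub. This is an equidistribution, so $Z$ contains no over-half-size grid.

Suppose an arrangement has fewer than $d-1$ bad windows. Then two residue classes of windows modulo $d$ are entirely good. After renumbering, they are the classes $0$ and $e$, with $0<e<d$.

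For each $k$ modulo $N$, use a complete assignment of $W_{kd}$ during $[k,k+\frac12)$, and one of $W_{kd+e}$ during $[k+\frac12,k+1)$. Every column lies in exactly $2K$ consecutive windows of this alternating sequence, so we have a schedule. But column $m$ starts at $0$ and column $m+e$ starts at $\frac12$, contrary to the lemma. Q.E.D.

(*b*) For instance, take $m=8$ and $n=42$, so that $d=2$. With $K=4$ and $N=21$ the equidistribution is

$$\begin{pmatrix}0&0&0&0&0&3\cdot\mathbf 1\\ 4I&4I&4I&4I&4I&I\end{pmatrix},\tag{3}$$

where $I$ is the identity matrix of order 7 and $\mathbf 1$ is a row of seven ones. In every cyclic order of its columns, some eight consecutive columns contain no complete assignment.

(*c*) We turn to Theorem 4. An arrangement with its $n$ assignments can be checked in polynomial time. For hardness we use the 3-partition problem. One is given $3d$ integers $b_h$ with $B/4<b_h<B/2$ and sum $dB$, and asks whether they can be divided into $d$ groups of sum $B$. The groups are necessarily triples. This problem is NP-complete even when the numbers are written in unary [11].

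Put

$$L=24d+1,\qquad t_h=Lb_h,\qquad K=LB+1,\qquad N=K^2+1,$$

so that $a=K$ and $r=1$. Take $d$ *top rows*, each with $K-2$ private columns. For each $h$ take a hub with $t_h-1$ spokes and $K-t_h+1$ private columns. Take also a column $y_h$, free in this hub and in all top rows.

Fill the private columns and links as in (*a*). In $y_h$ put $t_h$ in the hub, and spread $K-t_h$ evenly over the top rows. All column sums are $K$ and all row sums are $N$. The matrix has $dK$ rows, hence $dN$ columns. It is of polynomial size, and its zeros contain no over-half-size grid.

If the triples exist, put the whole amount $K-t_h$ into the top row of the triple containing $h$. We obtain an equidistribution whose forest consists of $d$ trees with $\delta=1$. By Secs. 3 and 2(*b*), all windows can be made good.

Conversely, suppose all windows are good. Use an assignment of $W_k$ during $[k/d,(k+1)/d)$. This gives a schedule with $d$ phases and $N$ starts in each. By the lemma, at least $t_h-8$ spokes of the $h$th hub share a phase. Group the indices $h$ according to this phase. A spoke has $K+1$ columns, so in each group

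$$(K+1)\sum(t_h-8)\le K^2+1 .$$

Hence $\sum(t_h-8)\le K-1=LB$, and so $L\sum b_h\le LB+24d$. It follows that $\sum b_h\le B$. There are $d$ groups and the total is $dB$, so every group has sum $B$. Q.E.D.

**6. Related problems.** We add some consequences for matroids and some open questions.

(1) The conjecture of [4] asserts that every uniformly dense matroid of rank $m$ has a cyclic order in which any $m$ consecutive elements form a basis. If $Z$ contains no over-half-size grid, its transversal matroid is uniformly dense, since by Theorem 1 it has $N$ bases covering each element $K$ times. Thus (3) is a counterexample.

(2) The matroid of (3) is also graphic. Join a vertex $u$ to each of seven vertices by five parallel edges, and join each of the seven to a vertex $v$ by one edge. In the graph and in the matrix alike, a basis takes one element from each of six groups, and from the seventh takes the link and one other element.

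Complements of windows are again sets of consecutive elements, so the dual matroid is a counterexample too. It belongs to the graph formed by a heptagon with a hexagon attached along each side. The conjecture therefore fails for a simple outerplanar graph with 35 vertices and 42 edges.

(3) The bound $d-1$ holds for every uniformly dense matroid of rank $m$ on $n$ elements. The weighted theorem of [5] states the following. If nonnegative integral weights satisfy $\omega(A)\le N\operatorname{rk}A$ for all sets $A$, then each element $x$ can be given a cyclic interval of $\omega(x)$ points of $\mathbb Z/N\mathbb Z$ so that the elements covering any one point are independent.

Suppose $m<n$ and take $\omega=K$. By counting, these independent sets are bases. The set $G_k$ of elements whose intervals begin at $k$ has the same size as $G_{k+K}$, and hence has $d$ elements. Given an order in which $G_k$ leaves, the basis exchange axiom gives an order in which $G_{k+K}$ can enter with all intermediate sets bases. Order $G_0,G_K,\dots,G_{(N-1)K}$ successively in this way, and list the elements as $G_0,G_1,\dots,G_{N-1}$. Only the $d-1$ intermediate windows of the last exchange are left unchecked.

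By Theorem 3, this weakened form of the conjecture is best possible for every $d$.

(4) The corollary is exact in terms of $m$ and $d$, but it does not classify the individual pairs $(m,n)$ for which exceptions occur. Our examples also leave untouched the case of general matroids in which $m$ divides $n$, which is related to Gabow's exchange problem [12].

**7. Combinatorial concepts used.** (1) A *forest* is a graph without circuits, and its components are *trees*. In a rooted tree the *parent* of a vertex is its neighbor on the path to the root. Its other neighbors are its *children*.

(2) A *matroid* is a finite set with a nonempty family of *bases* satisfying the exchange axiom: if $B,B'$ are bases and $x\in B\setminus B'$, then $B-x+x'$ is a basis for some $x'\in B'\setminus B$. Subsets of bases are *independent*, and $\operatorname{rk}A$ is the greatest size of an independent subset of $A$. The complements of the bases form the *dual*.

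(3) A matroid of rank $m$ on $n$ elements is *uniformly dense* if $m|A|\le n\operatorname{rk}A$ for all $A$.

(4) In the *transversal matroid* of $Z$, the independent sets are the column sets of assignments. In the *graphic matroid* of a connected graph, the bases are the spanning trees.
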